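# ON THE LOSS OF THE PROJECTED UPDATES IN BROYDEN–GAY–SCHNABEL'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Broyden's method with projected updates near a regular zero of a $C^2$ system of $n\ge3$ equations with generic second derivative. The initial matrix is close to the Jacobian, and the initial point is much closer to the zero. For almost all directions of the initial errors for which the first cycle of $n$ steps is completed, the method makes at most one more projected update and then restarts at every step. Its Q-order and R-order then equal the positive root of $t^{2n+1}-2t-1=0$. For Gaussian directions and restart tolerance $\sigma$, these starts have probability at least $1-2\sigma\sqrt n$. For $n=2$, complete cycles can persist on an open set of data, with R-order $1.435\ldots$

**Key words:** Nonlinear systems, Broyden's method, projected updates, restarts, order of convergence.

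**AMS:** 65H10

---

## 1. Introduction

Broyden's method ([1]) uses one evaluation of the system per step. Gay ([3]) proved that it solves linear systems in at most $2n$ steps, and deduced that its R-order is at least $2^{1/(2n)}$. O'Leary ([8]) explained the termination by means of a decreasing chain of subspaces. In high-precision experiments, Mannel ([5], [6]) observed a Q-order greater than one, and increments whose directions cluster on a line.

The projected updates of Gay and Schnabel ([4]) preserve the earlier secant equations. When a new increment is nearly dependent on the stored ones, those equations are discarded and a new cycle begins. Gay conjectured $(n+1)$-step quadratic convergence for this method, and hence R-order at least $2^{1/(n+1)}$.

Martínez ([7]) obtained the larger bound given by $t^{2n}-t^{2n-1}-1=0$, assuming that eventually every cycle reaches the full length $n$. This leaves two questions: whether the cycles are actually completed, and what the order is when they are not.

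We answer both questions for $n\ge3$ and generic second derivatives, in the regime where the error of $B_0$ is small and the error of $x^0$ is much smaller. For almost all directions of these errors, *if the first cycle is complete, then no other cycle is*. From step $n+2$ on, the method coincides with Broyden's, and its order is exactly the positive root of

$$t^{2n+1}-2t-1=0. \tag{1.1}$$

This root is below Martínez's bound, and for $n\ge4$ it is below Gay's conjectured bound. When $\sigma\sqrt n$ is small, the result covers most starts in this regime (Theorem 3.1). The restriction $n\ge3$ is necessary (Theorem 3.2).

The cause is the fast convergence of the first cycle. It leaves an error matrix with widely separated singular values, and this matrix aligns the following increments. Section 3 proves the alignment. Section 2 proves that it persists and computes the order.

## 2. Preliminary results

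Norms are Euclidean, $[\,\cdots]$ denotes linear span, adj is the adjugate, and $n\ge2$. We write $a\asymp b$ when $|a/b|$ lies between two positive constants. The letter $t$ denotes the positive root of (1.1).

We use two elementary facts about genericity. A set defined by the successive non-vanishing of finitely many rational functions is Zariski open, so it has full measure unless it is empty. If the image of a rational map has interior points, then the preimage of a non-empty Zariski open set is non-empty and Zariski open.

Assume that

$$F\in C^2 \text{ near } x^*\in\mathbb R^n,\qquad F(x^*)=0,\qquad J=F'(x^*)\text{ is non-singular}, \tag{2.1}$$

and put $Q(x)=\frac12J^{-1}F''(x^*)(x,x)$. We consider Broyden's method with variable updating ([7]):

$$x^{k+1}=x^k-B_k^{-1}F(x^k),\qquad B_{k+1}=B_k+\frac{(\Delta F_k-B_k\Delta x_k)z_k^T}{z_k^T\Delta x_k}, \tag{2.2}$$

$$|z_k^T\Delta x_k|\ge\sigma\|z_k\|\,\|\Delta x_k\|>0. \tag{2.3}$$

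Here $\Delta x_k=x^{k+1}-x^k$, $\Delta F_k=F(x^{k+1})-F(x^k)$ and $0<\sigma<1$. Put $e_k=\|x^k-x^*\|$.

Multiplying $F$ and the $B_k$ by $J^{-1}$ does not change the iterates. In the proofs we therefore take

$$x^*=0,\qquad F(x)=x+R(x),\qquad R(x)=Q(x)+o(\|x\|^2).$$

Given a small $\delta>0$, write

$$B_k=I+\delta A_k,\qquad \Delta x_k=-\delta\tau_ku_k,\qquad \|u_k\|=1.$$

The signs are chosen so that $\tau_k>0$ for $k<2n$, and $u_k^Tu_{k-1}\ge0$ for $k\ge2n$. Define

$$v_k=\frac{z_k}{z_k^Tu_k},\qquad \varepsilon_k=\frac{\tau_{k+1}}{\delta\tau_k},\qquad \rho_k=\frac{R(x^k)-R(x^{k+1})}{\delta^2\tau_k},\qquad g_k=A_ku_k-\rho_k .$$

Thus $v_k^Tu_k=1$ and $\|v_k\|\le1/\sigma$. If $F(x^{k+1})=0$, the run stops and we put $\varepsilon_k=0$.

**Lemma 2.1.** *Let $\|A_k\|\le K$ and $0<\|x^k\|\le K\delta$. For small $\delta$, the step is well defined, $B_{k+1}$ is invertible, $\|x^{k+1}\|=O(\delta)\|x^k\|$, and*

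$$A_{k+1}=A_k-g_kv_k^T,\qquad \varepsilon_kB_{k+1}u_{k+1}=g_k,\qquad \rho_k=\tau_k\,(Q(u_k)+o(1)). \tag{2.4}$$

*The estimates depend only on $F$, $K$ and $\sigma$. In particular, $\tau_k$, $\varepsilon_k$ and $A_{k+1}$ are bounded, and $A_{k+1}u_k=\rho_k$.*

*Proof.* The identity $B_kx^{k+1}=\delta A_kx^k-R(x^k)$ gives the bound on $x^{k+1}$. Hence $x^k=\delta\tau_k(u_k+O(\delta))$, which gives the formula for $\rho_k$. The other two formulae follow on substituting
$$F(x^{k+1})=\Delta F_k-B_k\Delta x_k=\delta^2\tau_kg_k$$
in (2.2). ∎

We follow the iteration through characteristic polynomials. Put

$$\det(I+\lambda A_k)=\sum_{j=0}^np_j(k)\lambda^j,\qquad p_0(k)=1.$$

**Lemma 2.2.** *Under the hypotheses of Lemma 2.1,*

$$p_n(k+1)=v_k^T(\operatorname{adj}A_k)\rho_k. \tag{2.5}$$

*Suppose also that $\|v_k^T\operatorname{adj}A_k\|\ge1/K$, and put*

$$\Theta_j=|\tau_k|+|\varepsilon_kp_j(k+1)|+\sum_{i>j}\big(|p_i(k)|+|p_i(k+1)|\big).$$

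*Then*

$$\varepsilon_ku_{k+1}=(p_1(k)-p_1(k+1))u_k+O(\Theta_1). \tag{2.6}$$

*If $\varepsilon_k\ne0$, then for $1\le j\le n$,*

$$\varepsilon_kp_{j-1}(k+2)=(v_{k+1}^Tu_k)\,(p_j(k)-p_j(k+1))+O(\Theta_j). \tag{2.7}$$

*Proof.* Write $\operatorname{adj}(I+\lambda A_k)=\sum_j C_j(k)\lambda^j$ and $h_j=C_j(k)u_k$. The $C_j(k)$ commute with $A_k$, and

$$h_n=0,\qquad A_kh_{j-1}=p_j(k)u_k-h_j .$$

The formula for the determinant of a rank-one modification gives

$$\det(I+\lambda A_{k+1})=v_k^T\operatorname{adj}(I+\lambda A_k)\,(u_k+\lambda\rho_k).$$

This proves (2.5), and also

$$p_j(k+1)=v_k^TC_j(k)u_k+O(\tau_k). \tag{2.8}$$

Next, $\|A_kh\|\ge c\|h\|$ for $h\perp v_k$, where $c>0$ depends only on $n$, $K$ and $\sigma$. Indeed, suppose $A_kh=0$ with $0\ne h\perp v_k$. Then all columns of $\operatorname{adj}A_k$ are multiples of $h$, so $v_k^T\operatorname{adj}A_k=0$, which is excluded. Compactness gives the uniform constant.

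We claim that $h_j=p_j(k+1)u_k+O(\Theta_j)$. For $j=n$ this follows from (2.5). If it holds for $j+1$, then

$$A_k\big(h_j-(v_k^Th_j)u_k\big)=p_{j+1}(k)u_k-h_{j+1}-(v_k^Th_j)A_ku_k=O(\Theta_j),$$

because $A_ku_k=O(|\varepsilon_k|+|\tau_k|)$. The vector to which $A_k$ is applied on the left is orthogonal to $v_k$, so the claim for $j$ follows from (2.8).

By Cramer's rule, $\operatorname{adj}(M-gv^T)g=(\operatorname{adj}M)g$ for all $M,g,v$. Hence

$$\varepsilon_kB_{k+1}C_{j-1}(k+1)u_{k+1}=C_{j-1}(k)g_k=(p_j(k)-p_j(k+1))u_k+O(\Theta_j).$$

Since $B_{k+1}^{-1}u_k=u_k+O(\tau_k)$, the factor $B_{k+1}$ may be removed. The case $j=1$ is then (2.6). Multiplying by $v_{k+1}^T$ and using (2.8) at $k+1$ gives (2.7). ∎

The powers of $\delta$ that will occur are given by

$$b_{-1}=0,\qquad b_0=\dots=b_{2n-1}=1,\qquad b_{k+2n}=2b_k+b_{k-1}\quad(k\ge0),$$

$$\beta_k=b_k-1,\qquad \alpha_k=\sum_{i=0}^{k-1}b_i,\qquad \pi_j(k)=\beta_k+\beta_{k+2}+\dots+\beta_{k+2j-2}.$$

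We call the sets $I_s=\{2ns+s,\dots,2ns+2n-1\}$, $0\le s<2n$, the *plateaus*. Two different plateaus are never adjacent.

**Lemma 2.3.**

a) *$\pi_n(k)=\alpha_{k-1}$ for $k\ge1$.*

b) *For $j\ge1$ we have $\pi_j(k+1)\ge\pi_j(k)$, with equality exactly when $k,\dots,k+2j-1$ lie in one plateau.*

c) *There is $c>0$ such that $b_k-b_{k-1}\ge ct^k$ for $k\ge4n^2$.*

*Proof.* Part a) holds for $k=1,2$, and both sides increase by $b_k+b_{k-1}$ when $k$ increases by 2.

The differences $d_k=b_k-b_{k-1}$ satisfy
$$d_0=d_{2n}=1,\qquad d_1=\dots=d_{2n-1}=0,\qquad d_{k+2n}=2d_k+d_{k-1}\quad(k\ge1).$$
They are non-negative. By induction on $s$, for $0\le i<2n$ we have $d_{2ns+i}=0$ exactly when $i>s$. Thus $d_k=0$ exactly when $k-1$ and $k$ lie in one plateau. Part b) follows from
$$\pi_j(k+1)-\pi_j(k)=d_{k+1}+d_{k+3}+\dots+d_{k+2j-1}.$$
Finally, $d_k>0$ for $k\ge4n^2$, and $t^k$ satisfies the same recurrence. This gives c). ∎

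On a plateau, the two leading terms in (2.7) have the same size and might cancel. We control this by a form of Viskovatov's classical algorithm for continued fractions.

A *reduction* of a list $(Y_1,\dots,Y_l)$, with $Y_{l+1}=0$, has the *output* $c=Y_1-Y_2$. If $c\ne0$, it also produces the list of length $l-1$ given by

$$Y_i'=Y_{i+1}\quad(i\text{ odd}),\qquad Y_i'=(Y_{i+1}-Y_{i+2})/c\quad(i\text{ even}).$$

Given $y\in\mathbb R^L$, form the list $Y_i=y_iY_{i-2}$, where $Y_{-1}=Y_0=1$. By induction on $L$, we call $y$ *admissible* if:

- all $y_i$ are non-zero;
- the outputs $c_1,\dots,c_L$ of $L$ successive reductions are non-zero;
- when $L>1$, the vector $(c_1c_2^2,\dots,c_{L-1}c_L^2)$ is admissible.

**Lemma 2.4.** *The admissible vectors form a non-empty Zariski open set, invariant under multiplication by non-zero scalars.*

*Proof.* The conditions are the successive non-vanishing of rational functions. Multiplying $y$ by $\theta$ multiplies every output by $\theta$, which gives the invariance by induction.

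A reduction can be inverted for any $c\neq0$ and any $Y'$. Take $Y_{i+1}=Y_i'$ for odd $i$ and $Y_{i+1}=cY_i'+Y_{i+1}'$ for even $i$, where $Y_0'=1$ and $Y_l'=0$. So all non-zero outputs occur, and the numbers $c_ic_{i+1}^2$ can take any non-zero values. By induction, the lists satisfying the last two conditions form a non-empty Zariski open set. This set contains a list with no zero entry, and such a list comes from an admissible $y$. ∎

Consider now runs of (2.2)–(2.3), indexed by a sequence $\delta\to0$, such that

$$x^0=\delta\xi+o(\delta),\qquad A_0=A+o(1),\qquad [z_k]\to[\bar z_k]\quad(0\le k\le2n). \tag{2.9}$$

Define their *limit sequence* by

$$\begin{gathered}\xi_0=\xi,\qquad \xi_1=A\xi-Q(\xi),\qquad \xi_{k+1}=\bar A_k\xi_k\quad(k\ge1),\\ \bar A_0=A,\qquad \bar A_{k+1}=\bar A_k-\xi_{k+1}\omega_k^T,\qquad \omega_k=\bar z_k/\bar z_k^T\xi_k .\end{gathered} \tag{2.10}$$

By (2.4), $\delta^{-k}\tau_ku_k\to\xi_k$ and $A_k\to\bar A_k$ for $k\le2n$, as long as the $\xi_k$ are non-zero. Put

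$$D_{k+1}=\omega_k^T(\operatorname{adj}\bar A_k)Q(\xi_k)\quad(0\le k\le2n),\qquad \mu_k=\omega_{k+1}^T\xi_k\quad(1\le k<2n).$$

Note that $D_1=\det\bar A_1$. We call the limit sequence *non-degenerate* if $\xi_0,\dots,\xi_{2n}$ and all these numbers are non-zero, and the vector

$$y_i=\frac{D_{i+2}}{D_i\,\mu_i},\qquad 1\le i\le2n-1, \tag{2.11}$$

is admissible.

In that case put $N=\bar A_{2n}$ and $\bar u=\xi_{2n-1}/\|\xi_{2n-1}\|$. We have $N\bar u=0$ and $D_{2n+1}\ne0$. Hence $N$ has rank $n-1$, and $\operatorname{adj}N=\bar u\ell^T$ for some $\ell\ne0$. Put $q=\ell^TQ(\bar u)$.

**Lemma 2.5.** *Assume (2.9) with a non-degenerate limit sequence. Then $q\ne0$, and the following hold as $\delta\to0$ with $k$ fixed.*

a) *$\delta^{-\beta_k}\varepsilon_k\to\bar\varepsilon_k\ne0$. For $k\ge2n$, also $A_k\to N$ and $u_k\to\bar u$.*

b) *For $k\ge4n^2$, the following quotients tend to 1:*

$$\frac{\varepsilon_kp_{j-1}(k+2)}{p_j(k)}\quad(1\le j\le n),\qquad \frac{p_n(k+2)}{q\,\tau_{k+1}}. \tag{2.12}$$

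*Proof.* We prove a) by induction, together with the existence of the finite limits
$$\bar p_j(k)=\lim\delta^{-\pi_j(k)}p_j(k).$$
Part a) holds for $k<2n$ because $\xi_k$ and $\xi_{k+1}$ are non-zero. The limits with $\pi_j(k)=0$ exist because the matrices converge, and $\bar p_n(2)=D_2$ by (2.5). So all the limits exist for $k=1,2$.

Suppose they exist at $k$ and $k+1$, and that a) holds below $k$. The additional hypothesis of Lemma 2.2 holds at $k$. For $k\le 2n$ it follows from $D_{k+1}\ne0$. For larger $k$, the preceding step gives $A_k\to N$ and $u_k\to\bar u$, so $v_k^T\operatorname{adj}A_k\to\ell^T$. If $k\ge2n$, then (2.6) shows that $\varepsilon_k\to0$, and therefore $A_{k+1}\to N$.

Let $k+2j-2\ge2n-1$. Then $\Theta_j=o(\delta^{\pi_j(k)})$, for the following reasons.

- We have $\tau_k\asymp\delta^{\alpha_k}$ and $\alpha_k>\pi_n(k)$.
- For $i>j$ we have $\pi_i(k+1)\ge\pi_i(k)>\pi_j(k)$.
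- If $k\ge2n$, then $\varepsilon_k\to0$. If $k<2n$, then $\pi_j(k+1)>\pi_j(k)$ by Lemma 2.3 b).

Let $\chi_{jk}$ be 1 if $k,\dots,k+2j-1$ lie in one plateau, and 0 otherwise. For $k\ge2n-1$, formula (2.6) gives $u_{k+1}\to\bar u$ and

$$\bar\varepsilon_k=\bar p_1(k)-\chi_{1k}\,\bar p_1(k+1), \tag{2.13}$$

provided this number is not zero. For $k=2n-1$ it is not zero, since $\xi_{2n}\ne0$. Thus $\xi_{2n}$ is parallel to $\bar u$, and $D_{2n+1}\ne0$ gives $q\ne0$.

For $k\ge2n$ put $\mu_k=1/\bar\varepsilon_k$ and $D_{k+1}=q\lim\delta^{-\alpha_k}\tau_k$. Then (2.5) and (2.7) give the remaining limits at $k+2$:

$$\bar p_n(k+2)=D_{k+2},\qquad \bar p_{j-1}(k+2)=\mu_k\big(\bar p_j(k)-\chi_{jk}\,\bar p_j(k+1)\big). \tag{2.14}$$

It remains to show that (2.13) never vanishes. The second formula in (2.14) preserves $m=k+2j-2$. So if $m=i+2j-2\ge2n-1$, and all the $\chi$ met on the way are zero, then

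$$\bar p_j(i)=D_{m-2n+2}\;\mu_{m-2n+2}\,\mu_{m-2n+4}\cdots\mu_{i-2}\ne0. \tag{2.15}$$

If $k$ lies in no plateau, this applies to $\bar\varepsilon_k=\bar p_1(k)$.

Consider a plateau $I_s$ with $s\ge1$. Let $\kappa$ be its first element and $L=2n-s$ its length. Since $\kappa-1$ lies in no plateau, (2.15) holds for $i=\kappa,\kappa+1$ and $0\le j\le n$. Form the list of length $L$ with
$$Y_{2j-1}=\bar p_j(\kappa),\qquad Y_{2j}=\bar p_j(\kappa+1).$$
Formulae (2.13)–(2.14) say that the $\bar\varepsilon_k$, $k\in I_s$, are the outputs of its reductions. By (2.15),

$$\frac{Y_i}{Y_{i-2}}=\frac{D_{h+2}}{D_h\,\mu_h},\qquad h=\kappa+i-1-2n .$$

For $s=1$ this is the vector (2.11). For $s\ge2$ it equals $\bar\varepsilon_{h-1}\bar\varepsilon_h^{\,2}=c_ic_{i+1}^2$, where the $c_i$ are the outputs on $I_{s-1}$. Admissibility therefore makes every output non-zero, and a) follows.

For $k\ge4n^2$ and $j\ge1$, formula (2.15) applies to $\bar p_j(k)$, and $\chi_{jk}=0$. So b) follows from (2.14). ∎

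We now pass from fixed $k$ to the whole run.

**Lemma 2.6.** *Assume (2.9) with a non-degenerate limit sequence. For all sufficiently small $\delta$ in the sequence, the run is infinite and converges to $x^*$. Moreover:*

a) *$\sup_{k\ge2n}\|u_{k+1}-u_k\|\to0$ as $\delta\to0$.*

b) *As $k\to\infty$, both $e_{k+2n+1}/(e_{k+1}^2e_k)$ and $t^{-k}\log(1/e_k)$ have finite positive limits.*

c) *As $k\to\infty$, $A_k$ tends to a nilpotent matrix of rank $n-1$, and $u_k$ tends to a null vector of it.*

*Proof.* Put $k_0=4n^2$ and $k_1=k_0+2n+2$. We show that, for some $\gamma>0$ and all small $\delta$, the quotients (2.12) lie in $[1/2,2]$ for all $k\ge k_0$, and

$$|\varepsilon_k|+\|u_{k+1}-u_k\|+\|A_{k+1}-A_k\|\le\delta^{\gamma t^k}\qquad(k\ge k_1). \tag{2.16}$$

Lemma 2.5 covers the indices below $k_1$. Let $k\ge k_1$, and assume both assertions below $k$. All constants that follow are independent of $k$ and $\delta$. Summing (2.16) gives $A_k=N+o(1)$ and $u_k=\bar u+o(1)$ uniformly, so Lemmas 2.1 and 2.2 apply with a fixed $K$.

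Let $k_1\le i\le k+1$, $0\le j\le n$ and $m=i+2j-2$. The bounds on (2.12) give

$$p_j(i)\asymp\frac{\tau_{m-2n+1}}{\varepsilon_{m-2n+2}\,\varepsilon_{m-2n+4}\cdots\varepsilon_{i-2}} .$$

Hence, for $j\ge1$,

$$p_j(i)/p_{j-1}(i)\asymp\delta^2\varepsilon_{m-2n}^2\,\varepsilon_{m-2n-1}. \tag{2.17}$$

Only factors $\varepsilon_h$ with $h<k$ occur here.

Put $X_i=\log(\delta^{-\beta_i}|\varepsilon_i|)$. For $k_1\le i<k$ we have $\varepsilon_i\asymp p_1(i)$ and $\beta_i=2+2\beta_{i-2n}+\beta_{i-2n-1}$. Therefore

$$X_i=2X_{i-2n}+X_{i-2n-1}+O(1).$$

Since $X_i=O(1)$ for $i<k_1$, it follows that $X_i=O(t^i)$ for all $i<k$. By (2.17), the logarithms of

$$\delta^{-\pi_j(k)}|p_j(k)|,\qquad \delta^{-\pi_j(k+1)}|p_j(k+1)|,\qquad \delta^{-\alpha_k}|\tau_k|$$

are all $O(t^k)$.

On the other hand, by Lemma 2.3 there is $\gamma>0$, depending only on $n$, such that each of
$$\beta_k,\qquad \pi_j(k+1)-\pi_j(k),\qquad \pi_{j+1}(k)-\pi_j(k),\qquad \alpha_k-\pi_n(k)$$
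is at least $2\gamma t^k$. Consequently, for $1\le j\le n$,

$$|p_1(k)|+\frac{|p_j(k+1)|+\Theta_j}{|p_j(k)|}\le(C\delta^{2\gamma})^{t^k}. \tag{2.18}$$

For small $\delta$, independently of $k$, formulae (2.6) and (2.4) now give $\varepsilon_k\ne0$ and (2.16). By (2.7), the first $n$ quotients in (2.12) are $1+O(\delta^{\gamma t^k})$. By (2.5), the last one is $1+o(1)$ uniformly. This completes the induction and proves a).

Now fix $\delta$. By (2.16), $A_k\to A_\infty$, $u_k\to u_\infty$, and $x^k\to0$ superlinearly. Hence $e_k/(\delta|\tau_k|)\to1$ and $\rho_k/\tau_k\to Q(u_\infty)$. By (2.18), $p_j(k)\to0$ for $j\ge1$, so $A_\infty$ is nilpotent. It has rank $n-1$ because it is close to $N$. Also $A_\infty u_\infty=\lim\rho_k=0$. This proves c).

By (2.5), $p_n(k+1)/\tau_k$ has a limit $q_\infty$. It is non-zero by the bounds on (2.12). Since the first $n$ quotients in (2.12) tend to 1,

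$$\varepsilon_k\varepsilon_{k+2}\cdots\varepsilon_{k+2n-2}/\tau_{k-1}\to q_\infty .$$

Multiplying these relations for $k+1$ and $k+2$ gives $e_{k+2n+1}/(e_{k+1}^2e_k)\to\delta^{2n-2}q_\infty^2$.

So $a_k=\log(1/e_k)$ satisfies $a_{k+2n+1}=2a_{k+1}+a_k+O(1)$. By the Perron–Frobenius theorem, $t>1$ is a simple root of (1.1), and all other roots have smaller modulus. Thus $t^{-k}a_k$ converges. The limit is positive by (2.16). ∎

**Lemma 2.7.** *There are $\xi$, $A$ and $Q$ for which the sequence (2.10), with $\bar z_k=\xi_k$, is non-degenerate and has $\xi_0\perp\xi_1$.*

*Proof.* Let $f_1,\dots,f_n$ be the canonical basis and $V_i=[f_1,\dots,f_i]$. Define $N$ by $Nf_1=0$ and $Nf_{i+1}=f_i$. Choose non-zero $c_1,\dots,c_{2n-1}$ such that the numbers $c_{i-1}c_i^2$, $2\le i\le2n-1$, are the last $2n-2$ coordinates of an admissible vector.

For small $\theta>0$ we construct the sequence backwards. Put $N_{2n}=N$ and $a_{2n}=a_{2n-1}=f_1$. For $k=2n-1,\dots,1$ put

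$$N_k=N_{k+1}+\theta c_ka_{k+1}a_k^T .$$

For $k\ge2$, let $a_{k-1}$ be the unit null vector of $N_k$ near $f_1$.

To justify this, put $h(k)=n+1-\lceil k/2\rceil$. We check by downward induction that $a_k\in V_{h(k)}$, and that $a_k\notin V_{h(k)-1}$ for even $k$. For $k\ge2$, the matrix $N_k$ maps into $V_{n-1}$ and is close to $N$, so it has rank $n-1$. Its null vector satisfies

$$Na_{k-1}=-\theta\sum_{l=k}^{2n-1}c_l\,(a_l^Ta_{k-1})\,a_{l+1}\in V_{h(k+1)} .$$

For odd $k$, the first term of the sum lies outside $V_{h(k+1)-1}$ and the others lie inside. Both assertions follow for $k-1$. In particular $a_2\notin V_{n-1}$, so $N_1$ is non-singular.

Take a unit vector $\xi\perp a_1$ and a number $r\ne0$, and put

$$A=N_1+ra_1\xi^T,\qquad Q(x)=(\xi^Tx)^2N_1\xi+(a_1^Tx)^2f_n .$$

Then $\bar A_k=N_k$ and $\xi_k=r\theta^{k-1}c_1\cdots c_{k-1}a_k$ for $1\le k\le2n$. As $\theta\to0$,

$$\mu_k=\frac{1+o(1)}{\theta c_k},\qquad D_{k+1}=r\theta^{k-1}c_1\cdots c_{k-1}\big((-1)^{n-1}+o(1)\big)\qquad(k\ge1).$$

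For $i\ge2$, the number $y_i=\theta^3(c_{i-1}c_i^2+o(1))$ does not depend on $r$. The number $y_1$ is a non-zero multiple of $r$. By Lemma 2.4, $y$ is admissible for small $\theta$ and suitable $r$. ∎

## 3. Gay–Schnabel's updating

The vectors $z_k$ are now chosen as follows. Step 0 is a *restart*, which means that $z_0=\Delta x_0$. For $k\ge1$, let $\hat z_k$ be the component of $\Delta x_k$ orthogonal to the earlier increments, from the last restart on.

- If $\|\hat z_k\|\ge\sigma\|\Delta x_k\|$, the step is *projected*: $z_k=\hat z_k$.
- Otherwise the step is a restart: $z_k=\Delta x_k$.

In both cases (2.3) holds. A *cycle* consists of a restart and the projected steps that follow it. It is *complete* if it has $n$ steps. A step is certainly a restart if the angle between $\Delta x_k$ and $\Delta x_{k-1}$ has sine less than $\sigma$.

We start the method from

$$x^0=x^*+\delta w_0,\qquad B_0=J(I+\eta G). \tag{3.1}$$

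For $0\le j<n$ define $w_{j+1}=G\hat w_j$, where $\hat w_j$ is the component of $w_j$ orthogonal to $w_0,\dots,w_{j-1}$. Put

$$\Omega_\sigma=\{(w_0,G):\ \|\hat w_j\|>\sigma\|w_j\|\ \text{ for } 1\le j<n\}.$$

The next proposition shows that, up to a null set, these are the directions for which the first cycle is complete.

**Proposition 3.1.** *Assume (2.1). Let $(w_0,G)\in\Omega_\sigma$, and let $\eta>0$ be small. For small $\delta$ the first cycle is complete. As $\delta\to0$,*

$$x^j=\delta\zeta_j+o(\delta)\quad(j\le n),\qquad B_n=I+\delta A+o(\delta),$$

*where $\zeta_j=\eta^j(w_j+O(\eta))$ and*

$$A(\zeta_{j+1}-\zeta_j)=Q(\zeta_{j+1})-Q(\zeta_j),\qquad 0\le j<n. \tag{3.2}$$

*For almost every $(w_0,G)\notin\Omega_\sigma$, the first cycle is incomplete when $\eta$, and then $\delta$, are small.*

*Proof.* Let $\zeta_j$ be the iterates for the map $F(x)=x$, started from $w_0$ and $I+\eta G$. During their first cycle, the error matrix is $\eta G(I-P_j)$, where $P_j$ is the orthogonal projection on the span of the first $j$ increments. Thus $\zeta_{j+1}=-\eta Gz_j$.

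By induction, $\zeta_j=\eta^j(w_j+O(\eta))$, and the quotient tested at step $j$ tends to $\|\hat w_j\|/\|w_j\|$ as $\eta\to0$. This limit equals $\sigma$ only on a null set.

Since $F(\delta x)/\delta\to x$ locally uniformly, the nonlinear run makes the same decisions for small $\delta$, and $x^j/\delta\to\zeta_j$. After a complete cycle, $B_n\Delta x_j=\Delta F_j$ for all $j<n$. This gives (3.2). ∎

Step $n$ is then a restart. We renumber the steps from there, and consider (2.10) with $\xi=\zeta_n$ and with $A$ given by (3.2). Two choices of the $\bar z_k$ will be needed:

- **(I)** $\bar z_k=\xi_k$ for all $k$.
- **(II)** The same, except that $\bar z_1$ is the component of $\xi_1$ orthogonal to $\xi_0$.

**Proposition 3.2.** *For $(w_0,G,Q)$ in a non-empty Zariski open set, both limit sequences are non-degenerate for all sufficiently small $\eta>0$.*

*Proof.* Both sequences are non-degenerate on a Zariski open set of triples $(\xi,A,Q)$. By Lemma 2.7 this set is not empty, since (I) and (II) coincide when $\xi_0\perp\xi_1$.

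Regard $\zeta_0,\dots,\zeta_n$ as rational functions of $w_0$ and $E=\eta G$, by making the $n-1$ projections without the test. The image of this map has interior points. Indeed, take any points with independent increments for which the ratios $\|\zeta_{j+1}\|/\|z_j\|$ are small. They are produced by the small matrix $E$ defined by $Ez_j=-\zeta_{j+1}$.

The image of the map $(\zeta_0,\dots,\zeta_n,Q)\mapsto(\zeta_n,A,Q)$ also has interior points. Take $\zeta_j=f_{j+1}$ for $j<n$, $\zeta_n=0$ and $Q(x)=(x_1^2,\dots,x_n^2)^T$. Then $A=I$, and each $A-Q'(\zeta_j)$ is non-singular. So the equations
$$A(\zeta_j-\zeta_n)=Q(\zeta_j)-Q(\zeta_n)$$
can be solved for $\zeta_0,\dots,\zeta_{n-1}$ at all nearby $(\zeta_n,A,Q)$.

Hence non-degeneracy holds on a non-empty Zariski open set of triples $(w_0,E,Q)$. If this set contains $(w_0,G,Q)$, it contains $(w_0,\eta G,Q)$ for all but finitely many $\eta$. ∎

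**Proposition 3.3.** *Let $n\ge3$. For $(w_0,G,Q)$ in a non-empty Zariski open set, both limit sequences satisfy*

$$[\xi_k]\to[Q(w_0)]\quad\text{as }\eta\to0,\qquad 1\le k\le2n .$$

*Proof.* We work inside the set of Proposition 3.2, so the $\xi_k$ are non-zero. Put
$$r_j=Q(w_j),\qquad S_j=[r_0,\dots,r_{j-1}],\qquad W=(w_0,\dots,w_{n-1}).$$
Let $\Pi_0$ be the orthogonal projection on $w_n^\perp$. In case (I), let $\Pi=\Pi_0(I-r_0r_0^T/r_0^Tr_0)$. In case (II), let $\Pi$ be the orthogonal projection on $[w_n,r_0]^\perp$. In both cases $\Pi r_0=0$.

*The generic conditions.* We require that $W$ be non-singular and that any $n$ of the vectors $r_0,\dots,r_n$ be independent. We also require that all leading principal minors of the following matrices be non-zero:

$$W^{-1}(w_n,r_0,\dots,r_{n-3}),\qquad W^{-1}\Pi_0(r_0,\dots,r_{n-2}); \tag{3.3}$$

$$\begin{aligned}&\text{in case (I),}&&W^{-1}\Pi(r_1,\dots,r_{n-1});\\ &\text{in case (II),}&&W^{-1}\Pi(r_1,\dots,r_{n-2})\ \text{ and }\ W^{-1}\Pi(r_1,\dots,r_{n-3},r_n).\end{aligned} \tag{3.4}$$

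These conditions can be met. The pair $(w_0,G)$ can produce any $w_0,\dots,w_n$ in general position. For each $j$, some product of two linear forms vanishes at all these vectors except $w_j$, so $Q$ can give the $r_j$ any values. For generic $w_n,r_0,\dots,r_n$, the matrices that follow $W^{-1}$ have full column rank. A generic $W$ then makes the minors non-zero.

*The form of the matrices.* Let $\Lambda=\operatorname{diag}(1,\eta,\dots,\eta^{n-1})$. By (3.2), $A=U\Lambda T_0$, where $U\to(r_0,\dots,r_{n-1})$ and $T_0\to W^{-1}$. Since $Q(\xi_0)=O(\eta^{2n})$,

$$\xi_1=\eta^nU\Lambda\,(W^{-1}w_n+o(1)).$$

Thus $\bar A_k=U\Lambda T_k$, where

$$T_1\to W^{-1}\Pi_0,\qquad T_{k+1}=T_k(I-\xi_k\omega_k^T)\quad(k\ge1).$$

We use the following fact repeatedly.

(∗) *If an $n\times j$ matrix $Z$ tends to a matrix whose upper $j\times j$ block is non-singular, then the column space of $U\Lambda Z$ tends to $S_j$.*

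To see this, multiply $\Lambda Z$ on the right by the inverse of its upper block. The remaining rows become $O(\eta)$.

*The spans of successive vectors.* Put $H_j(k)=[\xi_k,\dots,\xi_{k+j-1}]$. For $i\ge k\ge1$, the vector $\bar A_k\xi_i-\xi_{i+1}$ lies in $[\xi_{k+1},\dots,\xi_i]$. Also $\bar A_k\xi_{k-1}=0$ for $k\ge2$. Hence

$$H_j(2)=\bar A_1H_j(1),\qquad H_j(k+1)=\bar A_kH_{j+1}(k-1)\quad(k\ge2). \tag{3.5}$$

We have $H_j(1)=[\xi_1]+\bar A_1H_{j-1}(1)$. So (3.3), (∗) and induction on $j$ give

$$H_j(1)\to S_j,\qquad H_j(2)\to S_j\qquad(1\le j<n).$$

In particular $T_2\to W^{-1}\Pi$. The matrix $T_k$ has the same limit as long as $[\xi_2],\dots,[\xi_{k-1}]$ tend to $[r_0]$.

The space $H_{n-1}(3)$ lies in the range of the singular matrix $\bar A_2$. In case (I), this range tends to $S'=S_{n-1}$, by (3.4) and (∗). In case (II), it contains a subspace tending to $S_{n-2}$, and also the vector $\bar A_2\xi_0=\bar A_1\xi_0=Q(\xi_0)$. It therefore tends to $S'=S_{n-2}+[r_n]$.

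*The induction.* We claim that, for $1\le k<2n$ and $1\le j\le n-\lfloor k/2\rfloor$, the space $H_j(k)$ lies in a $j$-dimensional space tending to $S_j$. The only exception is $(k,j)=(3,n-1)$, where the limit is $S'$.

The claim is known for $k=1,2$ and for the exception. Take any other pair $(k+1,j)$ with $k\ge2$, and let $H\supset H_{j+1}(k-1)$ be the space given by the claim. It has a basis consisting of $\xi_{k-1}$ and of vectors tending to $r_1,\dots,r_j$. In the exceptional space of case (II), the last of these limits is $r_n$ instead. Since $\bar A_k\xi_{k-1}=0$, conditions (3.4) and (∗) give $\bar A_kH\to S_j$. The claim follows from (3.5).

Because $n\ge3$, the exception does not have $j=1$. So $[\xi_k]\to[r_0]$ for $1\le k<2n$.

Finally, each application of the second formula in (3.5) lowers the dimension. Starting from $\dim H_{n+1}(1)\le n$, we obtain $\dim H_2(2n-1)\le1$; this is the termination property of [3] and [8]. Thus $[\xi_{2n}]=[\xi_{2n-1}]$. ∎

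**Theorem 3.1.** *Let $n\ge3$ and $0<\sigma<1$. Assume (2.1), with $Q$ outside a certain proper algebraic set of quadratic maps that depends only on $n$. Then for almost every $(w_0,G)\in\Omega_\sigma$ there is $\eta_0>0$ with the following property. For each $0<\eta<\eta_0$ and all sufficiently small $\delta>0$, Gay–Schnabel's method started from (3.1) generates an infinite sequence converging to $x^*$, and:*

a) *The first cycle is complete, the second has at most two steps, and every step $k\ge n+2$ is a restart.*

b) *The quotient $e_{k+2n+1}/(e_{k+1}^2e_k)$ has a finite positive limit. The Q-order and the R-order both equal the positive root of $t^{2n+1}-2t-1=0$.*

c) *$J^{-1}B_k-I$ tends to a nilpotent matrix of rank $n-1$, and the lines $[\Delta x_k]$ tend to its kernel.*

*If the entries of $w_0$ and $G$ are independent standard normal variables, then*

$$\liminf_{\eta\to0}\ \liminf_{\delta\to0}\ \operatorname{Prob}\{\text{a), b) and c) hold}\}\ \ge\ \operatorname{Prob}(\Omega_\sigma)\ \ge\ 1-2\sigma\sqrt n . \tag{3.6}$$

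*Proof.* There is a non-zero polynomial in $(w_0,G,Q)$ outside whose zeros Propositions 3.2 and 3.3 apply. Exclude the maps $Q$ for which it vanishes identically in $(w_0,G)$. For every other $Q$, it is non-zero at almost all $(w_0,G)$.

Fix such a pair in $\Omega_\sigma$. Take $\eta$ so small that Propositions 3.1 and 3.2 apply and that, in both limit sequences, the angle between $\xi_{k-1}$ and $\xi_k$ has sine less than $\sigma$ for $2\le k\le2n$.

Suppose that the conclusion fails along a sequence $\delta\to0$. Renumber the steps from the restart at $n$, and pass to a subsequence on which the decision at step 1 is always the same. This decision selects (I) or (II).

Let $2\le k\le2n$, and suppose that steps $2,\dots,k-1$ are restarts. By (2.4), $[\Delta x_{k-1}]\to[\xi_{k-1}]$ and $[\Delta x_k]\to[\xi_k]$. So step $k$ is also a restart for small $\delta$. Thus (2.9) holds with the selected limit sequence, which is non-degenerate.

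By Lemma 2.6 a), all later steps are restarts. Parts b) and c) of that lemma give the stated limits. They also give $\log e_{k+1}/\log e_k\to t$, so both orders equal $t$ (see [9], Chapter 9, for the definitions). This contradiction proves a), b) and c).

The first inequality in (3.6) follows from Fatou's lemma. For the second, note that the $\hat w_j$ are mutually orthogonal. Hence, given $w_0,\dots,w_{j-1}$, the direction of $w_j$ is uniformly distributed. Therefore $\|\hat w_j\|^2/\|w_j\|^2$ has the beta distribution with parameters $a=(n-j)/2$ and $b=j/2$.

For $j\ge2$, the probability that it is at most $\sigma^2$ does not exceed

$$\frac{\sigma^{2a}\,\Gamma(a+b)}{\Gamma(a+1)\Gamma(b)}\le\frac{\sigma^{2a}(n/2)^a}{\Gamma(a+1)}\le(\sigma\sqrt n)^{n-j}.$$

For $j=1$, comparison with $b=1$ gives the bound $\sigma^{n-1}$. If $\sigma\sqrt n\le1/2$, these bounds sum to at most $2\sigma\sqrt n$. Otherwise there is nothing to prove. ∎

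In the plane, a cycle of two steps is already complete, and the behaviour can be different.

**Theorem 3.2.** *Let $n=2$ and $0<\sigma<1$. Assume (2.1), with $Q$ sufficiently close to $(x_1^2,x_2^2)^T$. There is a non-empty open set of pairs $(w_0,G)$ for which, when $\eta$ and then $\delta$ are small, all cycles are complete and $x^k\to x^*$ with R-order $\sqrt\nu=1.435\ldots$ Here $\nu$ is the largest root of $\nu^4-4\nu^2-\nu+1=0$.*

*Proof.* Choose narrow double cones $K_1$ and $K_2$ about the two axes, so that the sines of the angles between the two cones exceed $\sigma$ by a fixed margin. We may assume that $Q$ maps each $K_i\setminus\{0\}$ into the interior of $K_i$.

Consider a complete cycle with $x^0\in K_1$ and $x^1,x^2\in K_2$. Let $\theta>0$ be the sine of the angle between $x^1$ and $x^2$, and put

$$\varphi=\frac{e_1}{\theta e_0},\qquad \psi=\frac{e_0}{\varphi},\qquad \kappa=\frac{e_2}{e_1}.$$

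Suppose that $\theta\le\sqrt c$ and $\varphi,\psi,\kappa\le c$, where $c$ is a small constant.

Write $x^2=a_0(x^0-x^2)+a_1(x^1-x^2)$, so that $a_0\asymp\theta e_2/e_0$ and $a_1\asymp\kappa$. Put $r=R(x^0)-R(x^2)$. The two secant equations give

$$B_2x^3=a_0r+\big(a_1(R(x^1)-R(x^2))-R(x^2)\big).$$

The two terms have sizes $\asymp\theta e_0e_2$ and $\asymp e_1e_2$, and they lie in $K_1$ and $K_2$ respectively. Moreover $B_2=I+O(\varphi\psi)$. Hence $e_3\asymp\theta e_0e_2$, and $x^3$ makes an angle $\asymp\varphi$ with $[r]$.

Step 2 is a restart, so
$$B_3x^4=(B_2-I)(I-u_2u_2^T)x^3+O(e_2e_3).$$
The right side is a multiple of $r$ of size $\asymp e_0e_3$, plus $O(e_1e_3)$. Hence $e_4\asymp e_0e_3$, and $x^4$ makes an angle $O(\theta\varphi+\varphi\psi)$ with $[r]$.

It follows that $x^3,x^4\in K_1$ and that step 3 is projected. The new cycle has the same form with the cones interchanged, and

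$$\theta'\asymp\varphi,\qquad \varphi'\asymp\theta\psi,\qquad \psi'\asymp\kappa\varphi^2,\qquad \kappa'\asymp\varphi\psi .$$

For small $c$ the assumed bounds are preserved.

The negative logarithms of the four quantities satisfy a linear recurrence with bounded errors. Its matrix is non-negative and primitive, with characteristic polynomial $\nu^4-4\nu^2-\nu+1$. For small $c$ the initial values are large, so after $s$ cycles they are $\asymp\nu^s$. Since $e_0=\varphi\psi$, this gives the stated order.

By Proposition 3.1, the first cycle has the required form if $w_0$ is interior to $K_1$, the vectors $w_1,w_2$ are interior to $K_2$, and the sine of their angle lies in $(0,\sqrt c)$. ∎

## 4. Final remarks

Theorem 3.1 is consistent with [7]. It shows that the independence hypothesis made there fails for the starts considered here. The bound of [7] fails with it, because at the root of (1.1)
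$$t^{2n}-t^{2n-1}-1=1-t^{-1}-t^{-2}<0.$$
For large $n$, the order is about $1+(\log3)/(2n)$.

| $n$ | Order in Theorem 3.1 | $2^{1/(n+1)}$ | Bound of [7] |
|---|---|---|---|
| 3 | 1.190 | 1.189 | 1.285 |
| 4 | 1.141 | 1.149 | 1.232 |
| 10 | 1.056 | 1.065 | 1.119 |

With $s=2^{1/(n+1)}$, the inequality $t<s$ is equivalent to $4/s>2s+1$, and this holds exactly when $n\ge4$. The number $s$ is also the order per evaluation of Newton's method with a finite-difference Jacobian. For these dimensions and starts, the projected method is therefore asymptotically the less efficient of the two.

The first cycle is still useful, since it reduces the error of the matrix from order $\eta$ to order $\delta$. The matrices then converge to a limit different from $J$, although part c) shows that $\det B_k\to\det J$.

The theorem requires a complete first cycle, and $\delta$ small in terms of $\eta$. We have not determined the order after an incomplete first cycle, nor for the choice $B_0=F'(x^0)$. The monotonicity of the exponents in Lemma 2.3 is essential to our proof, and it need not hold in those cases.
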